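\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\sf T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Accelerated Composite Proximal Alternating Linearized Minimization:
$O(\eps^{-7/4})$ Complexity under Lipschitz Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we accelerate composite proximal alternating linearized minimization (CPALM) on nonconvex nonsmooth problems. The objective is a sum of 1) closed convex functions of two blocks, 2) increasing concave functions of Lipschitz convex functions, and 3) a smooth, possibly nonconvex coupling. We assume that the coupling and the concave functions have bounded Lipschitz second derivatives, and that the curvature of each concave function is bounded by a multiple of its slope. Criticality is measured by the decrease of the linearized objective over a unit ball. In this measure the usual stepsize rules need order $\eps^{-2}$ iterations in the worst case. We give a single-loop method, with exactly solved convex subproblems, for which an average of iterates reaches accuracy $\eps$ after $O(\eps^{-7/4})$ iterations. One version is a heavy ball method using only gradients and proximal maps. The other, for couplings that are convex in each block, replaces momentum by a variable metric. The exponent $7/4$ is optimal among zero-respecting methods. Bounded sequences still converge under the Kurdyka--\L ojasiewicz property.
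\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^n,\;y\in\R^m}F(x,y):=f(x)+g_0(y)+\sum_{j=1}^J\phi_j(\psi_j(y))+H(x,y).
\end{equation}
Here $f$ and $g_0$ are closed convex functions, which may encode constraints, each $\psi_j$ is convex and Lipschitz, each $\phi_j$ is concave and nondecreasing, and $H$ is smooth but need not be convex. Examples include nonnegative matrix factorization, dictionary learning, and image reconstruction with nonconvex penalties.

The standard method for such problems is proximal alternating linearized minimization (PALM) \cite{PALM}, possibly with variable metrics \cite{CPR}. Repetti and Wiaux \cite{RW} treated the composite terms in a forward--backward method by replacing each $\phi_j$ with its tangent. Yashtini \cite{Y} combined these ideas in the CPALM method, whose Gauss--Seidel form is
\begin{equation}\label{cpalm}
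\left\{
\begin{aligned}
x^{k+1}&=\argmin_x\; f(x)+\ip{\nabla_xH(x^k,y^k)}{x}+\tfrac12\|x-x^k\|_{A_k}^2,\\
y^{k+1}&=\argmin_y\; g_0(y)+\sum_j\phi_j'(\psi_j(y^k))\,\psi_j(y)+\ip{\nabla_yH(x^{k+1},y^k)}{y}+\tfrac12\|y-y^k\|_{B_k}^2.
\end{aligned}\right.
\end{equation}
In \cite{Y}, bounded sequences are shown to converge under the Kurdyka--\L ojasiewicz (KL) property. That paper motivates the positive definite matrices $A_k,B_k$ as a source of acceleration, and it proposes heavy ball acceleration as future work. This raises the question of whether either device can improve the worst-case order of the method.

The usual descent argument shows that (\ref{cpalm}) finds an $\eps$-critical point in $O(\eps^{-2})$ iterations. The descent estimates for the inertial methods iPiano \cite{iPiano} and iPALM \cite{iPALM} give the same order. Accelerated proximal point methods \cite{KMM} improve the constant but not the exponent. Over-relaxed block steps are known to accelerate on certain quadratic problems \cite{Young,PY}, and locally in low-rank optimization \cite{ORU}.

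For \emph{smooth unconstrained} problems with a Lipschitz Hessian, the order $\eps^{-7/4}$ was reached up to logarithms in \cite{Agarwal,guilty,JNJ}, and without logarithms in \cite{LL,MT}. Newton--CG methods attain it up to logarithms, for suitable approximate optimality conditions, under bound or conic constraints \cite{OW,XW,HL}. Cubic regularization over a convex set needs only $O(\eps^{-3/2})$ evaluations \cite{CGT12}, but it uses full Hessians and nonconvex subproblems. We know of no global bound with exponent below $2$ for a PALM-type method on (\ref{prob}). Nor do we know of one for a method that uses gradients and the proximal map of a general convex term, even with one block and $J=0$.

In this work we prove such a bound. We assume that $H$ and the $\phi_j$ have bounded Lipschitz second derivatives, and that $|\phi_j''|$ is at most a multiple of $\phi_j'$. We use the standard criticality measure $\chi$ of composite trust-region methods (see \cite{CGT11}), namely the decrease of the linearized objective over a unit ball. For smooth problems it is the norm of the gradient. Our results are as follows.
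\begin{itemize}
\item[(a)] An accelerated CPALM method produces an average $\bar z$ of iterates with $\chi(\bar z)\le\eps$ in $O(\eps^{-7/4})$ iterations (Theorem \ref{main}). The constant depends only on the smoothness constants and the initial objective gap. The method has a heavy ball version with scalar metrics. If $H$ is convex in each block, it also has a variable metric version. For $J=0$ the latter is exactly (\ref{cpalm}), with metrics close to \emph{half} the partial Hessians.
\item[(b)] If $F$ is a KL function, every bounded sequence of either version converges to a critical point (Theorem \ref{conv}).
\item[(c)] On the same class and in the same measure, the stepsize rules of \cite{PALM,Y} need order $\eps^{-2}$ iterations (Proposition \ref{slow}), and every zero-respecting method needs order $\eps^{-7/4}$. If $\chi$ is replaced by the stronger measure $\dist(0,\partial F)$, no zero-respecting method beats $\eps^{-2}$ (Theorem \ref{lower}).
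\end{itemize}
Unlike \cite{PALM,Y}, we do not allow an arbitrary nonconvex $f$, although a sufficiently smooth one can be placed in $H$.

The outline of the proof comes from the smooth theory: either an energy decreases or the iterates stay in a small ball \cite{JNJ}, and in the latter case the gradients nearly cancel on average \cite{LL,MT,OMT,CMO}. The obstacle is that subgradients do not depend continuously on the point. We show that those collected along a path of length $\delta$ remain valid at its average with an error $O(\delta^2)$, however large they are. Two further ingredients preserve the cancellation. The two blocks are averaged half a step apart, and the tangent to $\phi_j$ is taken half a step ahead.

Section \ref{prelim} fixes the notation and the criticality measure. Section \ref{method} states the method and the assumptions. Section \ref{theory} contains the upper bound, the convergence theorem and the lower bounds. Section \ref{appl} treats parallel MRI and bilinear models, and Section \ref{concl} concludes.

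\section{Notation and Preliminaries}\label{prelim}
Norms are Euclidean or spectral, and $\|x\|_A^2=\ip{x}{Ax}$. For a sequence $\{u^k\}$ we put $\Delta u^k=u^k-u^{k-1}$. We write
\[
z=(x,y),\quad X=\dom f,\quad Y=\dom g_0,\quad \psi=(\psi_1,\dots,\psi_J),\quad \Phi(t)=\sum_j\phi_j(t_j).
\]
For a convex set $C$, the set $\widehat C=\{a+\frac12(a-b):a,b\in C\}$ is convex and contains $C$.

\subsection{Subdifferential and Critical Points}
We denote by $\partial F$ the limiting subdifferential \cite{RWets}, and call $z$ critical if $0\in\partial F(z)$. Up to a constant, the linearized objective at $\bar z\in X\times Y$ is the convex function
\[
\ell_{\bar z}(z)=f(x)+g_0(y)+\ip{\nabla\Phi(\psi(\bar y))}{\psi(y)}+\ip{\nabla H(\bar z)}{z}.
\]
Under the assumptions of Section \ref{method},
$F(z)-F(\bar z)=\ell_{\bar z}(z)-\ell_{\bar z}(\bar z)+O(\|z-\bar z\|^2)$ on $X\times Y$. Hence $\partial\ell_{\bar z}(\bar z)$ is the Fr\'echet subdifferential of $F$ at $\bar z$, and it is contained in $\partial F(\bar z)$.

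\begin{definition}
A point $\bar z\in X\times Y$ is \emph{$(\eps,\eta)$-critical} if
\[
\ell_{\bar z}(z)\ge\ell_{\bar z}(\bar z)-\eps\|z-\bar z\|-\eta\qquad\text{for all }z.
\]
Its \emph{criticality measure} is $\chi(\bar z)=\ell_{\bar z}(\bar z)-\min_{\|z-\bar z\|\le1}\ell_{\bar z}(z)$.
\end{definition}

\begin{remark}
An $(\eps,\eta)$-critical point has $\chi\le\eps+\eta$, and $\chi=0$ implies criticality. By Fenchel duality, $(\eps,\eta)$-criticality means that $\ell_{\bar z}$ has an $\eta$-subgradient at $\bar z$ of norm at most $\eps$. For the problem $\min_{z\ge0}H(z)$, for example, this is the approximate KKT condition
\[
\exists\,\zeta\ge0:\qquad\|\nabla H(\bar z)-\zeta\|\le\eps,\qquad\ip{\zeta}{\bar z}\le\eta.
\]
\end{remark}

Given $L,M>0$, put $\omega(s)=\min\{2L,Ms\}$ and $\Omega(s)=\omega(s)s^2$.

\begin{lemma}{\bf (Taylor estimates)}\label{taylor}
Let $h$ be $C^2$. Suppose that $\|\nabla^2h\|\le L$ and that $\nabla^2h$ is $M$-Lipschitz on a convex set containing the points $a$, $a+v$ and $a_k$. If $\pi_k\ge0$ are finitely many weights with sum one, then
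\begin{align}
\|\nabla h(a+v)-\nabla h(a)-\nabla^2h(a)v\|&\le\omega(\|v\|)\|v\|,\label{T1}\\
\big|h(a+v)-h(a)-\ip{\nabla h(a)+\tfrac12\nabla^2h(a)v}{v}\big|&\le\tfrac12\Omega(\|v\|),\label{T2}\\
\Big\|\sum_k\pi_k\nabla h(a_k)-\nabla h(a)\Big\|&\le L\Big\|\sum_k\pi_ka_k-a\Big\|+M\max_k\|a_k-a\|^2.\label{T3}
\end{align}
\end{lemma}
\begin{proof}
The function $\omega$ is a modulus of continuity of $\nabla^2h$, so (\ref{T1}) and (\ref{T2}) follow from Taylor's formula. Averaging (\ref{T1}) over $v=a_k-a$ gives (\ref{T3}).
\end{proof}

\subsection{The Kurdyka--\L ojasiewicz Property}
We use KL functions in the sense of \cite{PALM}. They include proper lower semicontinuous functions definable in an o-minimal structure. We need only the following fact, and only in Theorem \ref{conv}.

\begin{lemma}{\bf (Uniformized KL property \cite[Lemma 6]{PALM})}\label{KL}
Let a KL function $F$ be equal to a constant $F_*$ on a compact set $S\subset\dom\partial F$. Then there are $r>0$ and a continuous concave function $\varphi:[0,r)\to[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,r)$, such that
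\[
\varphi'(F(z)-F_*)\dist(0,\partial F(z))\ge1
\]
whenever $\dist(z,S)<r$ and $F_*<F(z)<F_*+r$.
\end{lemma}

\section{Proposed Method}\label{method}
The method uses the constants $L,M$ of the assumptions below, an integer $N\ge1$, and a switch $\theta\in\{0,1\}$. The choice $\theta=0$ gives the variable metric version, and $\theta=1$ gives the heavy ball version. Set
\begin{equation}\label{param}
\gamma=\frac LN,\qquad\delta=\frac{L}{3000MN^2},\qquad t^k=\psi(y^k),\qquad s_k=\|\Delta z^k\|.
\end{equation}

\medskip\noindent{\bf ACPALM: Accelerated CPALM}
\begin{itemize}
\item[1.] Choose $z^0\in X\times Y$ and set $z^{-1}=z^0$.
\item[2.] For $k=0,1,\dots$ perform the following two steps.
\begin{itemize}
\item[2.1.] With $\alpha_k=\gamma$, compute
\begin{align*}
a^k&=\nabla_xH(x^k+\tfrac\theta2\Delta x^k,\,y^k)-\theta L\Delta x^k,\\
A_k&=\tfrac{1-\theta}2\nabla^2_{xx}H(x^k,y^k)+(\theta L+\alpha_k)I,\\
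x^{k+1}&=\argmin_x\big\{f(x)+\ip{a^k}{x}+\tfrac12\|x-x^k\|_{A_k}^2\big\}.
\end{align*}
If $\|x^{k+1}-x^k\|>\gamma/(36M)$, recompute $x^{k+1}$ once with $\alpha_k=72L$.
\item[2.2.] With $\beta_k=\gamma$, compute
\begin{align*}
b^k&=\nabla_yH(x^{k+1},\,y^k+\tfrac\theta2\Delta y^k)-\theta L\Delta y^k,\qquad
\Upsilon^k=\nabla\Phi(t^k+\tfrac12\Delta t^k),\\
B_k&=\tfrac{1-\theta}2\nabla^2_{yy}H(x^{k+1},y^k)+(\theta L+\beta_k)I,\\
y^{k+1}&=\argmin_y\big\{g_0(y)+\ip{\Upsilon^k}{\psi(y)}+\ip{b^k}{y}+\tfrac12\|y-y^k\|_{B_k}^2\big\}.
\end{align*}
If $\|y^{k+1}-y^k\|>\gamma/(36M)$, recompute $y^{k+1}$ once with $\beta_k=72L$.
\end{itemize}
\item[3.] Output. Divide the indices $1,2,\dots$ into consecutive \emph{windows} $W_c=\{c-N-1,\dots,c+N\}$ of length $2N+2$. Call $W_c$ \emph{quiet} if $\sum_{k\in W_c}s_k\le\delta$. For the first quiet window, report
\begin{equation}\label{avg}
\bar x=\sum_k\pi_k\frac{x^k+x^{k+1}}2,\qquad\bar y=\sum_k\pi_ky^k,\qquad
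\pi_k=\frac{\max\{N-|k-c|,0\}}{N^2}.
\end{equation}
\end{itemize}

\begin{assumption}\label{A1}
The functions $f,g_0$ are proper, lower semicontinuous and convex, and $\inf F>-\infty$. The function $H$ is $C^2$. On $\widehat X\times\widehat Y$, we have $\|\nabla^2H\|\le L$ and $\nabla^2H$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
Each $\psi_j:\R^m\to\R$ is convex, and $\psi:\R^m\to\R^J$ is $1$-Lipschitz. Each $\phi_j:\R\to\R$ is $C^2$. On the interval $\widehat{\psi_j(Y)}$, the function $\phi_j''$ is $M$-Lipschitz and
\begin{equation}\label{phi}
0\le-\phi_j''\le\min\{L,\;(M/L)\,\phi_j'\}.
\end{equation}
\end{assumption}

\begin{assumption}\label{A3}
If $\theta=0$, then $\nabla^2_{xx}H\succeq0$ and $\nabla^2_{yy}H\succeq0$ on $X\times Y$.
\end{assumption}

\begin{remark}\label{rem}
\begin{itemize}
\item[(i)] We have $\Upsilon^k\ge0$ and $\gamma I\preceq A_k,B_k\preceq73LI$. The subproblems are therefore strongly convex and of the same type as in (\ref{cpalm}). An iteration evaluates each partial gradient once and solves each subproblem at most twice. For $\theta=1$ no second derivative is evaluated.
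\item[(ii)] The Lipschitz constant $1$ of $\psi$ is a normalization, obtained by rescaling the arguments of the $\phi_j$. A function $\phi_j$ given on $[0,\infty)$ is extended to negative arguments by its second-order Taylor polynomial at $0$. This preserves Assumption \ref{A2}. The constant $M$ may always be increased.
\item[(iii)] Suppose that the second derivatives are only locally Lipschitz, that the $\phi_j$ are concave with $\phi_j'>0$, and that $\{F\le F(z^0)\}$ lies in the ball of radius $R$ about $0$. Add to $f$ and $g_0$ the indicators of the balls of radius $R+1$. Then $L$ and $M$ exist by compactness. By Lemma \ref{descent} the iterates stay in $\{F\le F(z^0)\}$, so the added constraints do not change $\chi(\bar z)$.
\end{itemize}
\end{remark}

\section{Theoretical Analysis}\label{theory}
Assumptions \ref{A1}--\ref{A3} are in force in Sections \ref{basic}--\ref{secconv}. Lemma \ref{taylor} applies to $H$ on $\widehat X\times\widehat Y$ and to $\Phi$ on $\prod_j\widehat{\psi_j(Y)}$. Put
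\[
p_x^k=a^k+A_k\Delta x^{k+1},\qquad p_y^k=b^k+B_k\Delta y^{k+1}.
\]
The optimality conditions of the subproblems state that, for all $x$ and $y$,
\begin{align}
f(x)&\ge f(x^{k+1})-\ip{p_x^k}{x-x^{k+1}},\label{Ox}\\
g_0(y)&\ge g_0(y^{k+1})-\ip{p_y^k}{y-y^{k+1}}-\ip{\Upsilon^k}{\psi(y)-t^{k+1}}.\label{Oy}
\end{align}

\subsection{Basic Properties}\label{basic}
Define the energy $E_k=F(z^k)+K_k+3\Omega(s_k)$, where
\begin{align*}
K_k={}&\tfrac\theta2\ip{(LI-\tfrac12\nabla^2_{xx}H(z^k))\Delta x^k}{\Delta x^k}
+\tfrac\theta2\ip{(LI-\tfrac12\nabla^2_{yy}H(z^k))\Delta y^k}{\Delta y^k}\\
&-\tfrac14\ip{\nabla^2\Phi(t^k)\Delta t^k}{\Delta t^k}.
\end{align*}
Since $\Phi$ is concave and $\|\Delta t^k\|\le s_k$, we have $0\le K_k\le Ls_k^2$. Thus
\begin{equation}\label{EF}
E_0=F(z^0),\qquad0\le E_k-F(z^k)\le7Ls_k^2.
\end{equation}

\begin{lemma}{\bf (Sufficient decrease)}\label{descent}
For every $k\ge0$, we have $E_k-E_{k+1}\ge\frac\gamma2s_{k+1}^2$.
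\end{lemma}
\begin{proof}
The change of $H+\Phi\circ\psi$ in iteration $k$ is a sum of three terms $h(u+v^+)-h(u)$, with the following data:
\[
\begin{array}{c|c|c|c|c|c|c}
h&u&v&v^+&\vartheta&\lambda&P\\\hline
H(\cdot,y^k)&x^k&\Delta x^k&\Delta x^{k+1}&\theta&\theta L&p_x^k-\alpha_k\Delta x^{k+1}\\
H(x^{k+1},\cdot)&y^k&\Delta y^k&\Delta y^{k+1}&\theta&\theta L&p_y^k-\beta_k\Delta y^{k+1}\\
\Phi&t^k&\Delta t^k&\Delta t^{k+1}&1&0&\Upsilon^k
\end{array}
\]
Let $D_k=\alpha_k\|\Delta x^{k+1}\|^2+\beta_k\|\Delta y^{k+1}\|^2$. Taking $x=x^k$ and $y=y^k$ in (\ref{Ox})--(\ref{Oy}) gives
\begin{equation}\label{rows}
F(z^{k+1})-F(z^k)\le-D_k+\sum_{\rm rows}\big(h(u+v^+)-h(u)-\ip{P}{v^+}\big).
\end{equation}
In each row put $Q=\nabla^2h(u)$ and $C=\lambda I-\frac\vartheta2Q$. Then $C\succeq0$; in the last row this is the concavity of $\Phi$. By the definition of the method and (\ref{T1}),
\[
P=\nabla h(u+\tfrac\vartheta2v)+\tfrac{1-\vartheta}2Qv^++\lambda(v^+-v)
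=\nabla h(u)+\tfrac12Qv^++C(v^+-v)+r,
\]
where $\|r\|\le\frac12\omega(\|v\|)\|v\|$. Let $s=\max\{s_k,s_{k+1}\}$. By (\ref{T2}) and $C\succeq0$, the summand in (\ref{rows}) is at most
\[
\tfrac12\ip{Cv}{v}-\tfrac12\ip{Cv^+}{v^+}+\tfrac12\omega(s)\big(\|v^+\|^2+\|v\|\|v^+\|\big).
\]
The matrix $Q$ is evaluated within distance $s_{k+1}$ of the points used in $K_k$ and $K_{k+1}$. Replacing the two quadratic forms by the corresponding terms of $K_k$ and $K_{k+1}$ therefore costs at most $\frac14\omega(s)(\|v\|^2+\|v^+\|^2)$. The total error in one row is at most $\omega(s)(\|v^+\|^2+\frac12\|v\|^2)$. Over the three rows, each of $\|v\|^2$ and $\|v^+\|^2$ sums to at most $2s^2$. Hence
\[
F(z^{k+1})+K_{k+1}\le F(z^k)+K_k-D_k+3\Omega(s).
\]
Since $\Omega(s)\le\Omega(s_k)+\Omega(s_{k+1})$, this gives $E_{k+1}\le E_k-D_k+6\Omega(s_{k+1})$.

The test in step 2.1 ensures $36\,\omega(\|\Delta x^{k+1}\|)\le\alpha_k$. Indeed, use $\omega(s)\le Ms$ if $\alpha_k=\gamma$, and $\omega\le2L$ otherwise. The same holds for $y$ and $\beta_k$. Since $\Omega(\sqrt2\,s)\le3\Omega(s)$,
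\[
6\Omega(s_{k+1})\le18\,\Omega(\|\Delta x^{k+1}\|)+18\,\Omega(\|\Delta y^{k+1}\|)\le\tfrac12D_k.
\]
The claim follows from $D_k\ge\gamma s_{k+1}^2$.
\end{proof}

\begin{lemma}{\bf (The safeguard is inactive along short steps)}\label{accept}
If $k\ge1$ and $s_{k-1},s_k,s_{k+1}\le\delta$, then $\alpha_k=\beta_k=\gamma$.
\end{lemma}
\begin{proof}
Let $y'$ be the first trial point in step 2.2, computed with $\beta_k=\gamma$. Add its optimality inequality, evaluated at $y^k$, to inequality (\ref{Oy}) of iteration $k-1$, evaluated at $y'$. Since $\psi$ is $1$-Lipschitz, we obtain
\[
\gamma\|y'-y^k\|\le\|b^k-b^{k-1}\|+\|B_{k-1}\Delta y^k\|+\|\Upsilon^k-\Upsilon^{k-1}\|.
\]
The arguments of $\nabla_yH$ in $b^k$ and $b^{k-1}$ differ by at most $3\delta$, and the momentum terms differ by at most $2L\delta$. The arguments of $\nabla\Phi$ differ by at most $2\delta$. The right side is thus at most $(5+73+2)L\delta$. By (\ref{param}),
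\[
\|y'-y^k\|\le80N\delta\le\gamma/(36M),
\]
so the trial point is accepted. The argument for $x$ is the same, without the weights.
\end{proof}

\subsection{Approaching the Set of Critical Points}
\begin{lemma}{\bf (The average over a quiet window)}\label{quiet}
If $W_c$ is quiet, then the point $\bar z$ in (\ref{avg}) is $(6L\delta/N^2,\;24L\delta^2)$-critical.
\end{lemma}
\begin{proof}
Let $\mathcal I=\{c-N,\dots,c+N-1\}$. By Lemma \ref{accept}, $\alpha_k=\beta_k=\gamma$ for $k\in\mathcal I$. All iterates that occur below are within $\delta$ of each other. Since $\sum_k\pi_k=1$, the points $\bar x$ and $\bar y$ lie in the respective convex hulls $X_c$ and $Y_c$ of $\{x^{k+1}\}_{k\in\mathcal I}$ and $\{y^{k+1}\}_{k\in\mathcal I}$.

\smallskip\emph{Step 1: the residuals.}
Put $\bar\Upsilon=\nabla\Phi(\psi(\bar y))$ and, for $k\in\mathcal I$,
\begin{gather*}
e_x^k=p_x^k-\nabla_xH(\bar z),\qquad e_y^k=p_y^k-\nabla_yH(\bar z),\qquad e_t^k=\Upsilon^k-\bar\Upsilon,\\
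\hat x^k=x^k+\tfrac12\Delta x^{k+1-\theta},\qquad\hat y^k=y^k+\tfrac12\Delta y^{k+1-\theta},\qquad\hat t^k=t^k+\tfrac12\Delta t^k.
\end{gather*}
Then $\Upsilon^k=\nabla\Phi(\hat t^k)$ and
\begin{equation}\label{p}
\begin{aligned}
p_x^k&=\nabla_xH(\hat x^k,y^k)+\theta L(\Delta x^{k+1}-\Delta x^k)+\gamma\Delta x^{k+1}+r_x^k,\\
p_y^k&=\nabla_yH(x^{k+1},\hat y^k)+\theta L(\Delta y^{k+1}-\Delta y^k)+\gamma\Delta y^{k+1}+r_y^k.
\end{aligned}
\end{equation}
The remainders vanish if $\theta=1$. If $\theta=0$, their norms are at most $M\delta^2$ by (\ref{T1}). The points $(\hat x^k,y^k)$ and $(x^{k+1},\hat y^k)$ are within $2\delta$ of $\bar z$, and $\hat t^k$ is within $2\delta$ of $\psi(\bar y)$. Using $s_k+s_{k+1}\le\delta$, $\gamma\le L$ and $M\delta\le L$, we find
\begin{equation}\label{e}
\|e_x^k\|\le5L\delta,\qquad\|e_y^k\|\le5L\delta,\qquad\|e_t^k\|\le2L\delta.
\end{equation}

\smallskip\emph{Step 2: moving the subgradients to $\bar z$.}
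Write $\ell_{\bar z}(x,y)=\ell_1(x)+\ell_2(y)$. Inequality (\ref{Oy}) becomes
\begin{equation}\label{l2}
\ell_2(y)\ge\ell_2(y^{k+1})-\ip{e_y^k}{y-y^{k+1}}-\ip{e_t^k}{\psi(y)-t^{k+1}}.
\end{equation}
By (\ref{e}), $\ell_2(y)\ge\max_{k\in\mathcal I}\ell_2(y^{k+1})-7L\delta^2$ for $y\in Y_c$. By convexity, $\ell_2(y)$ is at most this maximum. Therefore
\begin{equation}\label{osc}
|\ell_2(y)-\ell_2(y')|\le7L\delta^2\qquad(y,y'\in Y_c).
\end{equation}
Using (\ref{e}) and (\ref{osc}), we may replace $y^{k+1}$ by $\bar y$ in (\ref{l2}). For all $y\in\R^m$ and $k\in\mathcal I$,
\begin{equation}\label{ty}
\ell_2(y)\ge\ell_2(\bar y)-\ip{e_y^k}{y-\bar y}-\ip{e_t^k}{\psi(y)-\psi(\bar y)}-14L\delta^2.
\end{equation}
The same reasoning, applied to (\ref{Ox}) on $X_c$, gives for all $x\in\R^n$ and $k\in\mathcal I$
\begin{equation}\label{tx}
\ell_1(x)\ge\ell_1(\bar x)-\ip{e_x^k}{x-\bar x}-10L\delta^2.
\end{equation}

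\smallskip\emph{Step 3: the weights at the average.}
Let $\bar t=\sum_k\pi_kt^k$. By convexity, $\bar t\ge\psi(\bar y)$ componentwise. The convexity of $g_0$ and (\ref{osc}) give
\[
\ip{\bar\Upsilon}{\bar t-\psi(\bar y)}\le\sum_k\pi_k\ell_2(y^k)-\ell_2(\bar y)\le7L\delta^2.
\]
By (\ref{phi}) and the monotonicity of $\phi_j'$,
\[
0\le\bar\Upsilon_j-\phi_j'(\bar t_j)\le(M/L)\,\bar\Upsilon_j\,(\bar t_j-\psi_j(\bar y)).
\]
Summing over $j$ yields
\begin{equation}\label{jensen}
\|\bar\Upsilon-\nabla\Phi(\bar t)\|\le7M\delta^2.
\end{equation}

\smallskip\emph{Step 4: cancellation.}
We average (\ref{tx}) with the weights $\pi_k$, and (\ref{ty}) with the shifted weights $\pi_k'=\frac12(\pi_k+\pi_{k+1})$. Both families are supported in $\mathcal I$, sum to one, are bounded by $1/N$, and have consecutive differences at most $1/N^2$. Let $u$ stand for $x$, $y$ or $t$, so that $\sum_{k\in W_c}\|\Delta u^k\|\le\delta$. For either family $\varpi$, these bounds and summation by parts give
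\begin{equation}\label{parts}
\Big\|\sum_k\varpi_k\Delta u^{k+1}\Big\|\le\frac\delta N,\qquad
\Big\|\sum_k\varpi_k(\Delta u^{k+i}-\Delta u^{k+i-1})\Big\|\le\frac\delta{N^2}\quad(i=0,1).
\end{equation}
Shifting indices, we have the identities
\[
\sum_k\pi_k\hat x^k=\bar x-\frac\theta2\sum_k\pi_k(\Delta x^{k+1}-\Delta x^k),\qquad
\sum_k\pi_k'x^{k+1}=\bar x,
\]
and, for $u=y$ or $u=t$,
\begin{align*}
\sum_k\pi_k'(u^k+\tfrac12\Delta u^{k+1})&=\bar u+\frac14\sum_k\pi_k(\Delta u^{k+1}-\Delta u^k),\\
\sum_k\pi_k'(u^k+\tfrac12\Delta u^{k})&=\bar u-\frac14\sum_k\pi_k(\Delta u^{k}-\Delta u^{k-1}).
\end{align*}
Consequently,
\[
\Big\|\sum_k\pi_k(\hat x^k,y^k)-\bar z\Big\|\le\frac\delta{2N^2},\quad
\Big\|\sum_k\pi_k'(x^{k+1},\hat y^k)-\bar z\Big\|\le\frac\delta{4N^2},\quad
\Big\|\sum_k\pi_k'\hat t^k-\bar t\Big\|\le\frac\delta{4N^2}.
\]
Apply (\ref{T3}) to $H$ at $\bar z$ and to $\Phi$ at $\bar t$; in each case the points are within $2\delta$ of the center. Together with (\ref{p}), (\ref{jensen}), (\ref{parts}) and $\gamma=L/N$, this gives
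\begin{align*}
\Big\|\sum_k\pi_ke_x^k\Big\|&\le\big(\tfrac12+1+1\big)\frac{L\delta}{N^2}+5M\delta^2,\\
\Big\|\sum_k\pi_k'e_y^k\Big\|&\le\big(\tfrac14+1+1\big)\frac{L\delta}{N^2}+5M\delta^2,\\
\Big\|\sum_k\pi_k'e_t^k\Big\|&\le\frac{L\delta}{4N^2}+11M\delta^2.
\end{align*}
The three bounds sum to $5L\delta/N^2+21M\delta^2\le6L\delta/N^2$. Adding the averages of (\ref{tx}) and (\ref{ty}), and using that $\psi$ is $1$-Lipschitz, proves the lemma.
\end{proof}

\subsection{Complexity and Convergence of ACPALM}\label{secconv}
\begin{theorem}{\bf (Complexity)}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $0<\eps\le L^2/M$ and $N=\lceil(L^2/(M\eps))^{1/4}\rceil$. Then ACPALM reports a point $\bar z$ after at most
\[
4N+C\,L^{1/2}M^{1/4}\,\big(F(z^0)-\inf F\big)\,\eps^{-7/4}
\]
iterations, where $C$ is an absolute constant. The point $\bar z$ is $(\eps/2,\,L\eps/(2M))$-critical. In particular, if $M$ is chosen with $M\ge L$, then $\chi(\bar z)\le\eps$.
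\end{theorem}
\begin{proof}
A window has $2N+2\le4N$ steps. If it is not quiet, then $\sum_{k\in W_c}s_k^2\ge\delta^2/(4N)$ by the Cauchy--Schwarz inequality. By Lemma \ref{descent}, the energy drops by at least $L\delta^2/(8N^2)$ across that window. By (\ref{EF}), the number of such windows is at most
\[
\frac{8N^2}{L\delta^2}\big(F(z^0)-\inf F\big)=8\cdot3000^2\,\frac{M^2N^6}{L^3}\big(F(z^0)-\inf F\big).
\]
Add one, multiply by $4N$, and use $N\le2(L^2/(M\eps))^{1/4}$ to obtain the iteration bound. The remaining claims follow from Lemma \ref{quiet}, because
\[
\frac{6L\delta}{N^2}=\frac{L^2}{500MN^4}\le\frac\eps2,\qquad
24L\delta^2=\frac{24L^3}{3000^2M^2N^4}\le\frac{L\eps}{2M}.\qedhere
\]
\end{proof}

If the iteration is continued indefinitely, it retains the convergence guarantee of CPALM.

\begin{theorem}{\bf (Convergence)}\label{conv}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $F$ is a KL function. For every $N\ge1$, each bounded sequence generated by step 2 of ACPALM has finite length and converges to a critical point of $F$.
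\end{theorem}
\begin{proof}
We adapt the argument of \cite{PALM}. Here $C$ denotes constants independent of $k$. By Lemma \ref{descent} and (\ref{EF}), $s_k\to0$, $E_k$ decreases to a limit $F_*$, and $F(z^k)\to F_*$.

By (\ref{Oy}) and the convex sum rule, $-p_y^k\in\partial g_0(y^{k+1})+\sum_j\Upsilon_j^k\zeta_j$ for some $\zeta_j\in\partial\psi_j(y^{k+1})$, and $\|\zeta_j\|\le1$. Also $-p_x^k\in\partial f(x^{k+1})$. Hence
\[
\nabla H(z^{k+1})-(p_x^k,p_y^k)+\Big(0,\sum_j\big(\phi_j'(t_j^{k+1})-\Upsilon_j^k\big)\zeta_j\Big)\in\partial\ell_{z^{k+1}}(z^{k+1}),
\]
and so
\begin{equation}\label{relerr}
\dist(0,\partial F(z^{k+1}))\le C(s_k+s_{k+1}).
\end{equation}
Let $z^*$ be a cluster point. Lower semicontinuity gives $F(z^*)\le F_*$. The vectors $p_x^k,p_y^k,\Upsilon^k$ are bounded, so (\ref{Ox})--(\ref{Oy}) at $z^*$ give $F(z^*)\ge F_*$ in the limit. Thus $F=F_*$ on the compact set $S$ of cluster points. By (\ref{relerr}) and the closedness of $\partial F$, these points are critical.

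If $E_k=F_*$ for some $k$, the sequence is eventually constant. Otherwise let $\rho_k=E_k-F_*>0$, take $\varphi$ from Lemma \ref{KL}, and put $\tilde\varphi(\rho)=2\varphi(\rho/2)+\sqrt\rho$. By (\ref{EF}), either $F(z^k)-F_*\ge\rho_k/2$ or $14Ls_k^2\ge\rho_k$. In both cases, for large $k$,
\[
C(s_{k-1}+s_k)\,\tilde\varphi'(\rho_k)\ge1.
\]
In the first case this follows from Lemma \ref{KL}, (\ref{relerr}) and the monotonicity of $\varphi'$. In the second it follows from $\tilde\varphi'(\rho)\ge1/(2\sqrt\rho)$. Concavity and Lemma \ref{descent} now give
$s_{k+1}^2\le C(s_{k-1}+s_k)(\tilde\varphi(\rho_k)-\tilde\varphi(\rho_{k+1}))$, whence
\[
s_{k+1}\le\tfrac14(s_{k-1}+s_k)+C\big(\tilde\varphi(\rho_k)-\tilde\varphi(\rho_{k+1})\big).
\]
Summation yields $\sum_ks_k<\infty$. The sequence therefore converges, and its limit belongs to $S$.
\end{proof}

\subsection{Lower Bounds}
We first show that the improvement is not a consequence of the extra smoothness or of the measure $\chi$ alone. Let $L_1,L_2$ be the Lipschitz constants of the partial gradients in their own blocks. The stepsize rules in \cite{PALM,Y} satisfy the next hypothesis with $\lambda=1$.

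\begin{proposition}{\bf (The usual metrics are slow)}\label{slow}
Let $0<\eps\le1/4$, $\lambda>1/2$, and
\[
F(x,y)=H(x,y)=\tfrac12(x-y)^2-\tfrac12\sin(4\eps x),\qquad x,y\in\R.
\]
Run (\ref{cpalm}) from $0$ with any $A_k\ge\lambda L_1$ and $B_k\ge\lambda L_2$. If $k\le(\lambda-\frac12)/(11\eps^2)$, then $\chi(x,y)>\eps$ for every $y$ and every $x$ in the convex hull of $x^0,\dots,x^k$.
\end{proposition}
\begin{proof}
Since $L_1,L_2\ge1$, the descent lemma gives
\[
(\lambda-\tfrac12)\sum_{i=1}^ks_i^2\le F(0)-F(z^k)\le2\eps|x^k|.
\]
As $|x^k|^2\le k\sum_{i=1}^k s_i^2$, we get $|x^k|\le2\eps k/(\lambda-\frac12)<\pi/(16\eps)$ throughout the stated range of $k$. For $|x|<\pi/(16\eps)$,
\[
\chi=\|\nabla H\|\ge|\partial_xH+\partial_yH|/\sqrt2=\sqrt2\,\eps\cos(4\eps x)>\eps.\qedhere
\]
\end{proof}

This example satisfies Assumptions \ref{A1}--\ref{A3}, with $L$, $M$ and $F(0)-\inf F$ bounded independently of $\eps$.

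Following \cite{CDHS}, a sequence $u^0=0,u^1,\dots$ is \emph{zero-respecting} for a differentiable function $F$ if $u_i^k=0$ whenever $\partial_iF(u^l)=0$ for all $l<k$. The sequence lists all points that a method queries or outputs.

For smooth problems, Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved a lower bound of order $\eps^{-12/7}$. The exponent $7/4$ for gradient methods was, as we recall, obtained in \cite{Zhou} with a chain of blocks. We do not use that result, and claim no priority for the exponent in (i) below. We give a proof, based on the chain of \cite{CDHS}, because we need instances on which partial Hessians and exact block minimization do not help.

\begin{theorem}{\bf (Sharpness)}\label{lower}
There are absolute constants $c,C>0$ such that, for every sufficiently small $\eps$, there are two instances of (\ref{prob}) with the following properties. Both have $J=0$ and a differentiable $F$, and both satisfy Assumptions \ref{A1}--\ref{A3} for either $\theta$, with $L,M,F(0)-\inf F\le C$.
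\begin{itemize}
\item[(i)] In the first, $f=g_0=0$, and every zero-respecting sequence has $\chi(u^k)>\eps$ for $k<c\,\eps^{-7/4}$.
\item[(ii)] In the second, $H$ is quadratic, and every zero-respecting sequence has $\|\nabla F(u^k)\|>\eps$ for $k<c\,\eps^{-2}$.
\end{itemize}
On both instances, exact alternating minimization and both versions of ACPALM, started at $0$, are zero-respecting.
\end{theorem}
\begin{proof}
Define $U$ by $U(1)=0$ and $U'(\sigma)=4000\,\sigma^2(\sigma-1)/(1+\sigma^2)$. Then $U\ge0$, and some constant $c_0\ge2$ bounds $U(0)$, $|U''|$ and $|U'''|$. Moreover $|U'(\sigma)|>7$ when $\sigma$ is at distance at least $1/8$ from $\{0,1\}$.

\smallskip\emph{A scalar chain.} Let $\sigma_0=1$ and $\sigma_T=\sigma_{T+1}=0$, and put
\[
d_l=2\sigma_l-\sigma_{l-1}-\sigma_{l+1}+U'(\sigma_l),\qquad1\le l\le T.
\]
We claim that $\max_l|d_l|\ge1/2$. Suppose not. Examining an index at which $\sigma_l$ is largest, and one at which it is smallest, shows that $-1\le\sigma_l\le2$ for all $l$. Then $|U'(\sigma_l)|<7$, so each $\sigma_l$ is within $1/8$ of $0$ or $1$. At the first $l$ with $|\sigma_l|\le1/8$, we have $U'(\sigma_l)\le0$ and
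$d_l\le\frac14-\frac78+\frac18=-\frac12$. This is a contradiction.

\smallskip\emph{Subdividing the links.} Let $N\ge c_0$ be an integer and $q=(T+1)N-1$. For $u\in\R^q$, put $v_i=u_i/\sqrt N$ if $N$ divides $i$, and $v_i=u_i$ otherwise. Set $v_0=1/\sqrt N$, $v_{q+1}=0$, and
\[
G(u)=\frac12\sum_{i=0}^q(v_{i+1}-v_i)^2+\frac1{N^2}\sum_{l=1}^TU(u_{lN}).
\]
Let $\sigma_l=u_{lN}$. The direction $\dot u$ corresponding to $\dot v_i=N^{-1/2}\max\{1-|i-lN|/N,0\}$ has $\|\dot u\|^2\le2$. The derivative of $G$ in this direction is $d_l/N^2$. Hence $\|\nabla G(u)\|\ge1/(3N^2)$ whenever $u_{TN}=0$.

For $a>0$, let $F(u)=a^2G(u/a)\ge0$. Then $\|\nabla^2F\|\le5$, the Hessian is $c_0/(aN^2)$-Lipschitz, and $F(0)\le a^2(1+c_0T/N^2)$. Since $U'(0)=0$, we have $\partial_iF(u)=0$ whenever $i\ge2$ and $u$ vanishes from index $i-1$ onward. By induction, a zero-respecting $u^k$ is supported in $\{1,\dots,k\}$. Therefore
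\[
\|\nabla F(u^k)\|\ge\frac a{3N^2}\qquad\text{for }k<TN.
\]

\smallskip\emph{The two instances.} Let $x$ and $y$ be the odd and even coordinates of $u$. For (i), take $H=F$, $N=\lfloor(4\eps)^{-1/4}\rfloor$, $a=N^{-2}$ and $T=N^6$. For (ii), take $N=\lceil c_0\rceil$, $a=4N^2\eps$ and $T=\lceil\eps^{-2}\rceil$. In this case, assign each convex function
\[
N^{-2}\big(a^2U(u_{lN}/a)+\tfrac12c_0u_{lN}^2\big)
\]
to $f$ or $g_0$ according to the parity of $lN$. The remainder $H$ is quadratic.

In both cases the partial Hessians of $H$ are diagonal, with entries at least $2/N-c_0/N^2>0$. Each block subproblem of the methods named in the theorem thus splits into strictly convex scalar problems. The scalar terms of $f$ and $g_0$ have zero derivative at $0$. So a coordinate whose past values and partial derivatives all vanish stays at zero. Extrapolation and averaging do not enlarge the support.
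\end{proof}

\subsection{Extension to Other Numbers of Blocks}
For $\theta=1$ the metrics are scalar. A problem with many blocks and block-separable nonsmooth terms is therefore covered by collecting the blocks into two groups, with the composite terms in the second. The subproblems then split over the blocks within each group.

At the other extreme, dropping $x$ and the composite terms gives the inertial proximal gradient method
\begin{equation}\label{one}
y^{k+1}={\rm prox}_{g_0/(L+\beta_k)}\Big(y^k+\frac{L\Delta y^k-\nabla H(y^k+\frac12\Delta y^k)}{L+\beta_k}\Big).
\end{equation}
Theorem \ref{main} applies to it for every closed convex $g_0$. For an indicator function it bounds the Frank--Wolfe gap.

\begin{corollary}
Let $Y$ be a compact convex set of diameter $R$, and let $H$ be $C^2$, with $\|\nabla^2H\|\le L$ and $\nabla^2H$ $M$-Lipschitz on $\widehat Y$. Let $g_0$ be the indicator of $Y$, and choose $\eps,N$ as in Theorem \ref{main}. Then (\ref{one}) uses $O(\eps^{-7/4})$ gradients and projections to report a point $\bar y\in Y$ with
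\[
\max_{y\in Y}\ip{\nabla H(\bar y)}{\bar y-y}\le\tfrac12(R+L/M)\,\eps.
\]
\end{corollary}
\begin{proof}
Apply the definition of $(\eps/2,L\eps/(2M))$-criticality to each $y\in Y$.
\end{proof}

\section{Applications}\label{appl}
\subsection{Parallel MRI}
The reconstruction models of \cite{Y} have the form
\[
\min_{u,w}\;\frac\lambda2\|\mathcal Au-\hat u\|^2+\frac\tau2\|w-Du\|^2+\sum_j\phi(\|w_j\|),
\]
where $\mathcal A$ is the multi-coil sampling operator, $\hat u$ is the data, $D$ is the discrete gradient, and $j$ runs over the pixels. Let $H$ consist of the first two terms, and let $\psi_j(w)=\|w_j\|$. Then $\psi$ is $1$-Lipschitz.

For $\mu>0$, the log-sum penalty $\phi(t)=\mu^{-1}\log(1+\mu t)$ satisfies $-\phi''\le\mu\phi'$. For $0<p<1$, the shifted $\ell_p^p$ penalty $\phi(t)=(t+\mu)^p$ satisfies $-\phi''\le(1-p)\mu^{-1}\phi'$. Both have bounded second and third derivatives on $[0,\infty)$. By Remark \ref{rem}(ii), Theorem \ref{main} applies with constants determined by $\lambda$, $\tau$, $\phi$, $\|\mathcal A\|$ and $\|D\|$.

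With $\tilde u=u^k+\frac12\Delta u^k$ and $\tilde w=w^k+\frac12\Delta w^k$, the heavy ball version reads
\begin{align*}
u^{k+1}&=u^k+\frac{L\Delta u^k-\lambda\mathcal A\tr(\mathcal A\tilde u-\hat u)-\tau D\tr(D\tilde u-w^k)}{L+\alpha_k},\\
w_j^{k+1}&={\rm shrink}\Big(w_j^k+\frac{L\Delta w_j^k-\tau(\tilde w-Du^{k+1})_j}{L+\beta_k},\;
\frac{\phi'\big(\frac32\|w_j^k\|-\frac12\|w_j^{k-1}\|\big)}{L+\beta_k}\Big),
\end{align*}
where ${\rm shrink}(v,r)=\max\{1-r/\|v\|,0\}\,v$ and ${\rm shrink}(0,r)=0$. As in \cite{Y}, each iteration applies $\mathcal A$ and $\mathcal A\tr$ once.

The penalty $\frac1{2\mu}\log(1+\mu\|w_j\|^2)$ used in \cite{Y} has bounded second and third derivatives in $w_j$, so it is covered as part of $H$. The unshifted penalty $\|w_j\|^p$ is not covered.

\subsection{Bilinear Models}
Let $H(x,y)=\frac12\|\mathcal B(x,y)-d\|^2$ with $\mathcal B$ bilinear, as in nonnegative matrix factorization, dictionary learning, or joint estimation of an image and its coil sensitivities. Let $f,g_0$ be closed and convex, and let $J=0$. Then $H$ is convex in each block.

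If the initial level set is bounded, Remark \ref{rem}(iii) and Theorem \ref{main} apply with $\theta=0$. The method is then the scheme (\ref{cpalm}), with no momentum, and with
\[
A_k=\tfrac12\nabla^2_{xx}H+\alpha_kI,\qquad B_k=\tfrac12\nabla^2_{yy}H+\beta_kI.
\]
For these models, the choice of metrics and the final average suffice to reach $\chi\le\eps$ in $O(\eps^{-7/4})$ iterations.

\section{Concluding Remarks}\label{concl}
Under Assumptions \ref{A1}--\ref{A3}, the worst-case complexity of CPALM in the measure $\chi$ can be lowered from order $\eps^{-2}$ to order $\eps^{-7/4}$. This is achieved by a heavy ball term or, for block-convex couplings, by a variable metric, together with extrapolated weights for the composite terms. The new exponent is optimal among zero-respecting methods, and bounded sequences still converge under the KL property.

We have not optimized the numerical constants, and we report no experiments. It remains open whether the method can adapt to unknown $L$ and $M$, and whether penalties with infinite slope at the origin admit a similar bound.

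\begin{thebibliography}{99}\small
\bibitem{Agarwal} N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma, \emph{Finding approximate local minima faster than gradient descent}, STOC, 2017.
\bibitem{PALM} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.
\bibitem{guilty} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions}, ICML, 2017.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points II: first-order methods}, Math. Program., 185 (2021), pp.~315--355.
\bibitem{CGT11} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \emph{On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming}, SIAM J. Optim., 21 (2011), pp.~1721--1739.
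\bibitem{CGT12} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \emph{An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity}, IMA J. Numer. Anal., 32 (2012), pp.~1662--1695.
\bibitem{CPR} E. Chouzenoux, J.-C. Pesquet, and A. Repetti, \emph{A block coordinate variable metric forward--backward algorithm}, J. Global Optim., 66 (2016), pp.~457--485.
\bibitem{CMO} A. Cutkosky, H. Mehta, and F. Orabona, \emph{Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion}, ICML, 2023.
\bibitem{HL} C. He and Z. Lu, \emph{A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees}, SIAM J. Optim., 33 (2023).
\bibitem{JNJ} C. Jin, P. Netrapalli, and M. I. Jordan, \emph{Accelerated gradient descent escapes saddle points faster than gradient descent}, COLT, 2018.
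\bibitem{KMM} W. Kong, J. G. Melo, and R. D. C. Monteiro, \emph{Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs}, SIAM J. Optim., 29 (2019); arXiv:1802.03504.
\bibitem{LL} H. Li and Z. Lin, \emph{Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity}, J. Mach. Learn. Res., 24 (2023).
\bibitem{MT} N. Marumo and A. Takeda, \emph{Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians}, Math. Program., 2025.
\bibitem{iPiano} P. Ochs, Y. Chen, T. Brox, and T. Pock, \emph{iPiano: inertial proximal algorithm for nonconvex optimization}, SIAM J. Imaging Sci., 7 (2014), pp.~1388--1419.
\bibitem{OMT} K. Okamura, N. Marumo, and A. Takeda, \emph{Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions}, preprint, 2024.
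\bibitem{OW} M. O'Neill and S. J. Wright, \emph{A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees}, IMA J. Numer. Anal., 41 (2021), pp.~84--121.
\bibitem{ORU} I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew, \emph{Local convergence of alternating low-rank optimization methods with overrelaxation}, arXiv:2111.14758.
\bibitem{PY} L. Peng and W. Yin, \emph{Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares}, arXiv:2405.16020.
\bibitem{iPALM} T. Pock and S. Sabach, \emph{Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems}, SIAM J. Imaging Sci., 9 (2016), pp.~1756--1787.
\bibitem{RW} A. Repetti and Y. Wiaux, \emph{Variable metric forward-backward algorithm for composite minimization problems}, SIAM J. Optim., 31 (2021); arXiv:1907.11486.
\bibitem{RWets} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
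\bibitem{XW} Y. Xie and S. J. Wright, \emph{Complexity of a projected Newton-CG method for optimization with bounds}, Math. Program., 207 (2024).
\bibitem{Y} M. Yashtini, \emph{Variable metric composite proximal alternating linearized minimization for nonconvex nonsmooth optimization}, arXiv:2209.06799, 2022.
\bibitem{Young} D. Young, \emph{Iterative methods for solving partial difference equations of elliptic type}, Trans. Amer. Math. Soc., 76 (1954), pp.~92--111.
\bibitem{Zhou} D. Zhou, \emph{Sharp first-order lower bounds for higher-order smooth nonconvex optimization}, preprint, 2026 (cited from memory).
\end{thebibliography}
\end{document}
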